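\documentclass[final,1p]{elsarticle}

\usepackage{latexsym,amssymb,amsmath}

\newcommand{\A}{\mathbb{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace{\fill}$\Box$\medskip}

\begin{document}

\begin{frontmatter}

\title{A short proof of the limit theorem for singularly perturbed\\
linear programs and Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avrachenkov, Filar, Gaitsgory and Stillman obtained the linear program for long-run average MDPs from the one for discounted MDPs by means of a limit theorem for singularly perturbed linear programs. Their proof rests on power series expansions of basic solutions. We give a short, self-contained proof that derives both halves of the theorem from one identity. It uses neither bases nor expansions, and it shows that the rank assumption in the first half is superfluous.
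\end{abstract}

\end{frontmatter}

\section{Introduction}

A finite Markov Decision Process (MDP) can be solved by linear programming under both the discounted and the long-run average criterion. The first formulations go back to D'Epenoux \cite{DE60}, De Ghellinck \cite{DG60} and Manne \cite{M60}, and the multi-chain average case was settled by Hordijk and Kallenberg \cite{HK79}; see Puterman \cite{Puterman} for a textbook account. The multi-chain program has twice as many variables and constraints as the discounted one, so it is not obtained by setting the discount factor equal to one.

Parametric linear programming explains where the extra constraints come from. Perturbations of the whole coefficient matrix were studied by Jeroslow \cite{J73}. Pervozvanskii and Gaitsgori \cite{PG88} showed that additional constraints may be needed in the limit when the rank of the matrix drops. Avrachenkov, Burachik, Filar and Gaitsgory \cite{ABFG12} found that a failure of the Slater condition can have the same effect. Avrachenkov, Filar, Gaitsgory and Stillman \cite[Theorem 1]{AFGS16} carried the latter result over from bounded feasible sets to bounded optimal sets. This covers MDPs and confirms a conjecture made by Altman in 2006.

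The proof in \cite{AFGS16} has two halves. The first classifies the square submatrices of the perturbed matrix, expands the bounded basic solutions in power series, and writes optimal solutions as convex combinations of basic ones. The second uses a two-parameter family of feasible points with a uniformly bounded second-order correction, and then couples the two parameters. The classification, the expansions and the correction are all imported from \cite{ABFG12}.

This note replaces these tools with the identity \eqref{key} below. Read in one direction, it places all the perturbed feasible sets in one fixed polyhedron, which then contains their limit points. Read in the other direction, it gives a feasible path in closed form.

The ingredients have precedents. Borkar, Gaitsgory and Shvartsman \cite[Lemma 2.1]{BGS19} produce the auxiliary variable of an average cost program by dividing a discounted occupational measure by the small parameter. Our Step 1 does the same with the displacement from a limit point, in an arbitrary linear program. Step 2 is an explicit linear instance of the construction of feasible paths under Gollan's directional regularity condition \cite{G84}; see also \cite[Section 4.2]{BS00}. The averaging with an extended Slater point at the end of that step is taken from \cite{ABFG12,AFGS16}.

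\section{The general perturbed linear program}

We keep the notation of \cite{AFGS16}. Given $A^{(0)},A^{(1)}\in\R^{m\times n}$, $b^{(0)},b^{(1)}\in\R^m$ and $c^{(0)},c^{(1)}\in\R^n$, let $\theta(\ve)$, $\theta^*(\ve)$ and $F^*(\ve)$ be the feasible set, the optimal set and the value of
\begin{equation}\label{pro-eps}
\max\bigl\{\ip{c^{(0)}+\ve c^{(1)}}{x}\ :\ (A^{(0)}+\ve A^{(1)})x=b^{(0)}+\ve b^{(1)},\ \ x\ge0\bigr\}.
\end{equation}
Values lie in $[-\infty,+\infty]$, an infeasible problem having value $-\infty$.

For sets $S(\ve)\subset\R^n$, the set $\limsup_{\ve\downarrow0}S(\ve)$ consists of all limits of sequences $x^{[k]}\in S(\ve_k)$ with $\ve_k\downarrow0$. The set $\liminf_{\ve\downarrow0}S(\ve)$ consists of all $x$ with $\mathrm{dist}(x,S(\ve))\to0$; it is closed, by the triangle inequality.

\begin{definition}
A point $x$ of $\liminf_{\ve\downarrow0}\theta(\ve)$ is {\em (feasible) limiting optimal} for \eqref{pro-eps} if $F^*(\ve)\to\ip{c^{(0)}}{x}$ as $\ve\downarrow0$.
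\end{definition}

\noindent Two assumptions will be used.

\medskip
\noindent{\bf Assumption ($H_0^*$):} {\it For all small $\ve>0$, the maximum in \eqref{pro-eps} is attained if $\theta(\ve)\ne\emptyset$, and $\theta^*(\ve)$ lies in a bounded set that does not depend on $\ve$.}

\medskip
\noindent{\bf Assumption ($H_1$):} {\it The rows of $A^{(0)}$ are linearly independent.}

\medskip
\noindent The attainment clause only excludes $F^*(\ve)=+\infty$. It is tacit in \cite{AFGS16}, and the statements about values are false without it: the problem $\max\{\ve x_1: x_2=1,\ x\ge0\}$ has $\theta^*(\ve)=\emptyset$ and $F^*(\ve)=+\infty$ for $\ve>0$, although $c^{(0)}=0$.

Let $J_0$ be the set of indices $j$ such that $x_j>0$ for some $x\in\theta(0)$, and put
\[
\Theta_1:=\bigl\{(x^0,x^1)\in\theta(0)\times\R^n\ :\ A^{(0)}x^1+A^{(1)}x^0=b^{(1)},\ \ x^1_j\ge0\ \ \forall j\notin J_0\bigr\}.
\]
The candidate for the limiting program is
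\begin{equation}\label{pro-0}
\max\{\ip{c^{(0)}}{x^0}:x^0\in\theta_1\},\qquad
\theta_1:=\{x^0:(x^0,x^1)\in\Theta_1\mbox{ for some }x^1\}.
\end{equation}
Its value is denoted by $F_1^*$ and its optimal set by $\theta_1^*$.

\begin{definition}
A pair $(x^0,x^1)\in\Theta_1$ is {\em strict} if $x^0_j>0$ for all $j\in J_0$ and $x^1_j>0$ for all $j\notin J_0$. The {\em extended Slater condition} ES-$1$ holds if a strict pair exists.
\end{definition}

The only fact about polyhedra that we need is that a coordinate projection of a polyhedron is a polyhedron, and hence is closed. This is Fourier--Motzkin elimination: to remove a variable from a finite system of linear inequalities, keep the inequalities in which it does not occur, and require each of its lower bounds to be at most each of its upper bounds.

The following is Theorem 1 of \cite{AFGS16}, without the hypothesis $(H_2)$ made there that $A^{(0)}+\ve A^{(1)}$ has rank $m$ for small $\ve>0$.

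\begin{theorem}\label{T-main}
Under Assumption $(H_0^*)$,
\begin{gather}
\limsup_{\ve\downarrow0}\theta^*(\ve)\subset\theta_1,\label{a}\\
\limsup_{\ve\downarrow0}F^*(\ve)\le F_1^*.\label{b}
\end{gather}
When $(H_1)$ and ES-$1$ hold as well,
\begin{gather}
\limsup_{\ve\downarrow0}\theta^*(\ve)\subset\theta_1^*,\label{c}\\
\lim_{\ve\downarrow0}F^*(\ve)=F_1^*,\label{d}
\end{gather}
and every point of $\theta_1^*$ is feasible limiting optimal for \eqref{pro-eps}.
\end{theorem}

\begin{proof}
If $x^0\in\theta(0)$ and $x=x^0+\ve y$, then $A^{(0)}x-b^{(0)}=\ve A^{(0)}y$, and so
\begin{equation}\label{key}
(A^{(0)}+\ve A^{(1)})x-(b^{(0)}+\ve b^{(1)})=\ve\,\bigl(A^{(0)}y+A^{(1)}x-b^{(1)}\bigr).
\end{equation}

\noindent{\it Step 1: $\limsup_{\ve\downarrow0}\theta(\ve)\subset\theta_1$.}
By definition, $\theta_1=\theta(0)\cap Q$, where
\[
Q:=\bigl\{x\in\R^n\ :\ A^{(0)}y+A^{(1)}x=b^{(1)}\mbox{ for some $y$ with }y_j\ge0\ \ \forall j\notin J_0\bigr\}.
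\]
The set $Q$ is a projection of a polyhedron, so it is closed. Let $x^{[k]}\in\theta(\ve_k)$ converge to $x^0$, with $\ve_k\downarrow0$. Passing to the limit in the constraints gives $x^0\in\theta(0)$. Thus $x^0$ vanishes outside $J_0$, and $y=(x^{[k]}-x^0)/\ve_k$ is non-negative there. By \eqref{key}, this $y$ shows that $x^{[k]}\in Q$. Hence $x^0\in Q$.

\medskip
\noindent{\it Step 2: under $(H_1)$ and ES-$1$, $\theta_1\subset\liminf_{\ve\downarrow0}\theta(\ve)$.}
By $(H_1)$ there is a matrix $R$ with $A^{(0)}R=I$. For a strict pair $(x^0,x^1)$ and small $\ve>0$, put
\begin{equation}\label{path}
y(\ve):=(I+\ve RA^{(1)})^{-1}x^1,\qquad x(\ve):=x^0+\ve y(\ve).
\end{equation}
Then $y(\ve)\to x^1$ and $x(\ve)\to x^0$. Multiplying $(I+\ve RA^{(1)})y(\ve)=x^1$ by $A^{(0)}$ gives
\[
A^{(0)}y(\ve)+\ve A^{(1)}y(\ve)=A^{(0)}x^1=b^{(1)}-A^{(1)}x^0,
\]
so the right-hand side of \eqref{key} vanishes. Moreover, $x(\ve)>0$ for small $\ve$, because $x_j(\ve)\to x_j^0>0$ for $j\in J_0$ and $x_j(\ve)/\ve=y_j(\ve)\to x_j^1>0$ for $j\notin J_0$. Thus $x(\ve)\in\theta(\ve)$, and $x^0\in\liminf_{\ve\downarrow0}\theta(\ve)$.

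By ES-1, a strict pair $(\hat x^0,\hat x^1)$ exists. An arbitrary $(x^0,x^1)\in\Theta_1$ is the limit, as $\delta\downarrow0$, of the strict pairs $(1-\delta)(x^0,x^1)+\delta(\hat x^0,\hat x^1)$. Since $\liminf_{\ve\downarrow0}\theta(\ve)$ is closed, it contains all of $\theta_1$.

\medskip
\noindent{\it Step 3: optimal values and solutions.}
If $x^{[k]}\in\theta^*(\ve_k)$ converge to $x$, with $\ve_k\downarrow0$, then Step 1 gives
\begin{equation}\label{val}
x\in\theta_1\qquad\mbox{and}\qquad\lim_{k\to\infty}F^*(\ve_k)=\ip{c^{(0)}}{x}\le F_1^*.
\end{equation}
This proves \eqref{a}. Unless it equals $-\infty$, the upper limit in \eqref{b} is approached along a sequence $\ve_k\downarrow0$ with $\theta(\ve_k)\ne\emptyset$. By $(H_0^*)$ there are points $x^{[k]}\in\theta^*(\ve_k)$, and a subsequence of them converges. So \eqref{val} proves \eqref{b} too.

Now assume $(H_1)$ and ES-1. By Step 2, each $x^0\in\theta_1$ is the limit of points of $\theta(\ve)$ as $\ve\downarrow0$, whence $\ip{c^{(0)}}{x^0}\le\liminf_{\ve\downarrow0}F^*(\ve)$. Therefore $F_1^*\le\liminf_{\ve\downarrow0}F^*(\ve)$. This forces equality in \eqref{val}, which is \eqref{c}, and together with \eqref{b} it gives \eqref{d}. The last assertion follows from \eqref{d} and Step 2.
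\end{proof}

The difference quotients in Step 1 need not converge, or even be bounded. It is enough that each of them puts $x^{[k]}$ in $Q$, and this is why no expansion is required. Note also that $(H_0^*)$ was invoked only to prove \eqref{b}. The inclusions \eqref{a} and \eqref{c} do not depend on it.

For the application we need to remove $J_0$ from the description of $\theta_1$. The next statement is \cite[Corollary 1]{AFGS16}; we recall its argument for completeness.

\begin{proposition}\label{P-sign}
If $b^{(0)}=0$, then adding the constraint $x^1\ge0$ to the definition of $\Theta_1$ does not change $\theta_1$.
\end{proposition}

\begin{proof}
Here $\theta(0)$ is a convex cone. For each $j\in J_0$ choose a point of it with positive $j$-th coordinate, and let $z\in\theta(0)$ be the sum of these points. Then $A^{(0)}z=0$ and $z$ is positive on $J_0$. Hence, if $(x^0,x^1)\in\Theta_1$ and $t$ is large, then $(x^0,x^1+tz)\in\Theta_1$ and $x^1+tz\ge0$.
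\end{proof}

\section{Application to Markov Decision Processes}

Consider an MDP with states $i\in\X=\{1,\dots,N\}$, finite action sets $\A(i)$, rewards $r_{ia}$ and transition probabilities $p_{iaj}$. Write $r=(r_{ia})$, and let $P=(p_{iaj})$ and $E=(\delta_{ij})$ be matrices whose rows are indexed by the pairs $(i,a)$ and whose columns are indexed by the states $j$. Put $D:=E-P$. With $\one$ denoting a vector of ones of the appropriate size, we have $E\one=\one$ and $D\one=0$.

Fix a vector $\gamma\in\R^N$ of positive weights. The linear programs for the MDP with discount factor $\alpha\in(0,1)$ and for the long-run average MDP are, respectively (see \cite{Puterman}),
\begin{gather}
\min\{\ip{\gamma}{\tilde v}\ :\ (E-\alpha P)\tilde v\ge r,\ \ \tilde v\ge0\},\label{disc}\\
\min\{\ip{\gamma}{v^0}\ :\ Dv^0\ge0,\ \ Ev^0+Dv^1\ge r,\ \ v^0,v^1\ge0\}.\label{aver}
\end{gather}
As in \cite{AFGS16}, sign constraints on the variables are included. They are harmless once a constant has been added to the rewards to make them non-negative.

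Set $\ve=(1-\alpha)/\alpha$ and $v=(1-\alpha)\tilde v$. With slack variables $\sigma$, and with the objective scaled by $1-\alpha$, problem \eqref{disc} becomes
\begin{equation}\label{disc-s}
\min\{\ip{\gamma}{v}\ :\ (D+\ve E)v-\sigma=\ve r,\ \ v,\sigma\ge0\}.
\end{equation}
Up to the sign of the objective, this is \eqref{pro-eps} with $x=(v,\sigma)$ and
\[
A^{(0)}=[\,D\mid -I\,],\quad A^{(1)}=[\,E\mid 0\,],\quad b^{(0)}=0,\quad b^{(1)}=r,\quad c^{(0)}=(-\gamma,0),\quad c^{(1)}=0.
\]
By Proposition \ref{P-sign}, the corresponding problem \eqref{pro-0} can be written as
\begin{equation}\label{aver-s}
\min\{\ip{\gamma}{v^0}\ :\ Dv^0-\sigma^0=0,\ \ Ev^0+Dv^1-\sigma^1=r,\ \ v^0,\sigma^0,v^1,\sigma^1\ge0\},
\end{equation}
which is \eqref{aver} with slack variables. To recover \cite[Theorem 2]{AFGS16} it remains to check the hypotheses. As in that paper, this is done with constant vectors.

\begin{theorem}
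Problem \eqref{disc-s} satisfies $(H_0^*)$, $(H_1)$ and ES-$1$. Consequently, all conclusions of Theorem~\ref{T-main} hold for it, with \eqref{aver-s} as the limiting program.
\end{theorem}

\begin{proof}
The block $-I$ gives $(H_1)$. Fix $M>\max_{i,a}|r_{ia}|$. The point $v=M\one$, $\sigma=\ve(M\one-r)$ is feasible, so the minimization may be restricted to the non-empty closed set of feasible points with $\ip{\gamma}{v}\le M\ip{\gamma}{\one}$. This set is bounded uniformly in $\ve\in(0,1]$, because $\gamma>0$, $v\ge0$ and $\sigma=(D+\ve E)v-\ve r$. Hence $(H_0^*)$ holds.

Finally, let $z=(\bar v,\bar\sigma)\in\theta(0)$ be positive on $J_0$, as in the proof of Proposition \ref{P-sign}, and put
\[
\hat x^0:=(\bar v+M\one,\ \bar\sigma),\qquad \hat x^1:=(\one,\ E\bar v+M\one-r).
\]
Since $D\one=0$ and $E\one=\one$, this pair belongs to $\Theta_1$. It is strict, because $\hat x^0\ge z$ and $\hat x^1>0$.
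\end{proof}

\end{document}
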